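# FedGiA as Gradient Descent with a Contracting Error: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedGiA, due to Zhou and Li, is a federated learning algorithm that mixes gradient steps with an inexact alternating direction method of multipliers. Its known convergence proof tracks an augmented Lagrangian through every local update. We eliminate the multipliers instead and find that the server performs gradient descent with a contracting error. One quadratic identity then gives a descent inequality, from which global convergence and both types of rate follow. The range of the penalty parameter is unchanged, and the constant in the $O(k_0/k)$ bound drops from 100 to 65. We also make explicit two conditions that the original proof uses tacitly, and show by examples that they cannot simply be dropped.

## I. Introduction

In federated learning (FL), clients train a common model through a server while keeping their data local. Zhou and Li [1] proposed FedGiA for this task. Communication takes place once every $k_0$ iterations. In between, selected clients run an inexact alternating direction method of multipliers (ADMM), and the others take one step of gradient descent (GD). The main result of [1] is global convergence to a stationary point without convexity, together with rates. We give a shorter proof of all four of its theorems and of its corollary.

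### A. Related work

*Lagrangian-based analysis.* Nonconvex consensus ADMM is commonly analysed by bounding dual increments by primal ones and showing that the augmented Lagrangian decreases, as in Hong, Luo, and Razaviyayn [2]. The proof in [1], which is the only one for FedGiA that we know, follows this route.

*Gradient-based analysis.* GD with errors is a classical subject; see [3] and its references. The argument closest to ours is the analysis of EF21 by Richtárik, Sokolov, and Fatkhullin [4]. There a compression error contracts up to the length of the last step, and the potential is the objective plus a multiple of the squared error. We borrow this form of potential. Our contribution is to find such an error inside FedGiA and to compare the resulting potential with the Lagrangian.

*Convergence of the iterates.* The finite-length argument under the Kurdyka–Łojasiewicz (KL) property and the classification of rates by an exponent are standard [5]–[7]. Passing the KL property to a potential with an added square is in the spirit of [8]. A conflict between small exponents and Lipschitz gradients is discussed in [9]. The argument for an isolated accumulation point is also classical [10]. We prove what we need from these sources in full.

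### B. Our contributions

I) We reduce FedGiA to one linear recursion for the error (Lemma IV.1) and derive one descent inequality from it (Lemma IV.2). After the first lemma, the two groups of clients are never distinguished again. Table I lists the steps that this removes.

**Table I. Comparison of the two proofs.**

| Step | Proof in [1] | This proof |
|---|---|---|
| Potential | Lagrangian in $2m+1$ vectors, at every iteration | $f$ plus a squared scalar, once per round |
| Descent | Three block estimates, each split into cases | One quadratic identity |
| Gradient bounds | Three blocks of $\nabla\mathcal L$, and separately $\sum_i\pi_i$ | Triangle inequality |
| KL inequality | For $\mathcal L$, near the whole accumulation set | For $f$, at one point |
| Sublinear KL rate | Two-case argument | One tangent-line inequality |
| Constant in $O(k_0/k)$ | 100 | 65 |

II) We recover Theorems IV.1–IV.4 and Corollary IV.1 of [1], under the same numbers, for every $k_0$, every selection of clients, and every $\sigma\ge 6r/m$. Read literally, the printed statements fail on three points: the initial value, the function assumed to be KL, and the meaning of $\nabla F$. Remark IV.1 gives the repairs, none of which assumes more than the proof in [1] uses. Section V gives counterexamples to the literal readings.

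### C. Organization and notation

Sections II and III recall the problem and the algorithm. Section IV states the results, Section V contains the examples, and Section VI concludes. The results of Section IV are proved in the appendices, independently of Section V.

We write $[m]:=\{1,\dots,m\}$, $X:=(x_1,\dots,x_m)$, and $\Pi:=(\pi_1,\dots,\pi_m)$. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the semidefinite order on symmetric matrices.

## II. GD and Inexact ADMM-Based FL

As in [1], each client $i\in[m]$ has a continuously differentiable loss $f_i:\mathbb R^n\to\mathbb R$ that is bounded below. The problem is

$$f^*:=\inf_x f(x),\qquad f:=\frac1m\sum_{i=1}^m f_i.\tag{1}$$

Its consensus form is

$$\min_{x,X}\ F(X):=\frac1m\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad x_i=x,\ i\in[m].\tag{2}$$

### A. ADMM

For $\sigma>0$ and $Z=(x,X,\Pi)$, the augmented Lagrangian of (2) is

$$\mathcal L(Z):=F(X)+\sum_{i=1}^m\Big(\langle x_i-x,\pi_i\rangle+\frac\sigma2\|x_i-x\|^2\Big).\tag{3}$$

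### B. Stationary points

A point $x$ is stationary for (1) if $\nabla f(x)=0$. A point $Z$ is stationary for (2) if $x_i=x$ and $\pi_i=-\nabla f_i(x_i)/m$ for all $i$, and $\sum_i\pi_i=0$. Define the continuous map

$$\Lambda(x):=\Big(x,\ (x,\dots,x),\ -\tfrac1m\big(\nabla f_1(x),\dots,\nabla f_m(x)\big)\Big).\tag{4}$$

The stationary points of (2) are then exactly the points $\Lambda(x)$ with $\nabla f(x)=0$.

## III. Algorithmic Design

### A. The algorithm of Zhou and Li

Fix an integer $k_0\ge1$. Put $\mathcal K:=\{0,k_0,2k_0,\dots\}$, $\tau_k:=\lceil k/k_0\rceil$, and $Z^k:=(x^{\tau_k},X^k,\Pi^k)$. The symbol $\lfloor\cdot\rfloor$ in [1] is defined there to mean this ceiling.

**Algorithm 1 (FedGiA [1]).** Choose $\sigma>0$, matrices $H_i\succeq0$, and a starting point $Z^0$. For $k=0,1,2,\dots$, do the following.

1. If $k\in\mathcal K$, the server selects a set $\mathcal C^{\tau_{k+1}}\subseteq[m]$ and broadcasts
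$$x^{\tau_{k+1}}=\frac1m\sum_{i=1}^m\big(x_i^k+\pi_i^k/\sigma\big).\tag{5}$$
2. Each client $i\in\mathcal C^{\tau_{k+1}}$ sets
$$\begin{aligned}x_i^{k+1}&=x^{\tau_{k+1}}-(H_i/m+\sigma I)^{-1}\big(\nabla f_i(x^{\tau_{k+1}})/m+\pi_i^k\big),\\ \pi_i^{k+1}&=\pi_i^k+\sigma(x_i^{k+1}-x^{\tau_{k+1}}).\end{aligned}\tag{6}$$
3. Each other client sets
$$x_i^{k+1}=x^{\tau_{k+1}},\qquad \pi_i^{k+1}=-\nabla f_i(x^{\tau_{k+1}})/m.\tag{7}$$

Our results hold for every sequence of selected sets, and hence for every outcome of a random selection.

### B. Eliminating the multipliers

Put

$$\lambda:=m\sigma,\qquad A_i:=H_i/\lambda,\qquad d_i^k:=x_i^k-x^{\tau_k},\qquad e_i^k:=(I-A_i)d_i^k.$$

Call $Z^k$ *consistent* if

$$m\pi_i^k=-\nabla f_i(x^{\tau_k})-\lambda A_id_i^k,\qquad i\in[m].\tag{8}$$

Every $Z^k$ with $k\ge1$ is consistent. For an unselected client, this is (7). For a selected client, (6) reads

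$$\lambda(I+A_i)d_i^{k+1}=-\nabla f_i(x^{\tau_{k+1}})-m\pi_i^k,\qquad m\pi_i^{k+1}=m\pi_i^k+\lambda d_i^{k+1},\tag{9}$$

and adding the two equations gives (8) at $k+1$.

At a consistent point, the vector that client $i$ contributes to (5) is

$$x_i^k+\pi_i^k/\sigma=x^{\tau_k}-\nabla f_i(x^{\tau_k})/\lambda+e_i^k.\tag{10}$$

This is a gradient step with error $e_i^k$.

## IV. Convergence Analysis

Let $t_0:=0$ if $Z^0$ is consistent, as it is when $Z^0=\Lambda(x^0)$. Otherwise let $t_0:=1$. Put $\mathcal L_0:=\mathcal L(Z^{t_0k_0})$.

**Assumption IV.1.** For each $i\in[m]$, the map $\nabla f_i$ is $r_i$-Lipschitz, where $r_i>0$.

**Assumption IV.2.** The set $\mathcal S:=\{x:f(x)\le\mathcal L_0\}$ is bounded.

**Assumption IV.3.** The function $f$ is a KL function (Definition A.1).

Throughout this section and the appendices, $\{Z^k\}$ is generated by Algorithm 1, Assumption IV.1 holds, and

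$$r:=\max_i r_i,\qquad 0\preceq H_i\preceq r_iI,\qquad \sigma\ge 6r/m.$$

This includes the choice $H_i=\Theta_i$ made in [1]. It gives $r\le\lambda/6$ and $0\preceq A_i\preceq I/6$.

**Remark IV.1.** Our formulation differs from the printed one in three places.

- *Initial value.* In [1], $\mathcal L(Z^0)$ stands in place of $\mathcal L_0$ for every start. However, the proof of [1, Lemma B.1 c)] uses (8) at $k=0$, and in that case $\mathcal L_0=\mathcal L(Z^0)$. More generally, our statements imply the versions with $\mathcal L(Z^0)$ whenever $\mathcal L(Z^{k_0})\le\mathcal L(Z^0)$. This covers every run on which the descent lemma of [1] is true. For arbitrary starts those versions are false (Example V.1).

- *KL property.* In [1], each $f_i$ is assumed to be KL, and it is inferred that $\mathcal L$ is KL. Only the latter property is used. The inference is invalid, and the former property does not suffice (Example V.2). Our assumption follows from the one actually used, because
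$$\mathcal L(\Lambda(x))=f(x),\qquad \nabla\mathcal L(\Lambda(x))=(\nabla f(x),0,0).$$
Thus the KL property of $\mathcal L$ at $\Lambda(\bar x)$ gives that of $f$ at $\bar x$, with the same desingularizing function. Assumption IV.3 also holds if all $f_i$ are real analytic, as in the experiments of [1], or if all are semialgebraic [5], [7].

- *The symbol $\nabla F$.* We read $\nabla F(X)$ in [1, Theorem IV.1] as $\frac1m\sum_i\nabla f_i(x_i)$, in line with the proof given there. The individual blocks of the gradient of $F$ need not vanish (Example V.2).

### A. Global convergence

Let $\varepsilon_k:=\frac1m\sum_i\|e_i^k\|$. For each round $t$, define

$$s_t:=\|x^{t+1}-x^t\|,\qquad b_t:=\varepsilon_{tk_0},\qquad R_t:=s_t+b_t,\qquad V_t:=f(x^t)+\frac\lambda3b_t^2.$$

The first lemma says that the server runs GD with a contracting error.

**Lemma IV.1.** For all $t\ge t_0$ and $j\in[k_0]$,

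$$\big\|x^{t+1}-x^t+\nabla f(x^t)/\lambda\big\|\le b_t,\qquad \varepsilon_{tk_0+j}\le6^{-j}R_t.\tag{11}$$

In particular, $\|\nabla f(x^t)\|\le\lambda R_t$ and $b_{t+1}\le R_t/6$.

The second lemma turns this into descent.

**Lemma IV.2.** For all $t\ge t_0$,

$$V_t-V_{t+1}\ge\frac{\lambda}{65}R_t^2,\qquad f^*\le f(x^t)\le V_t\le\mathcal L_0.\tag{12}$$

We deduce convergence first of the values and gradients, and then of the iterates.

**Theorem IV.1.**

i) The sequences $\mathcal L(Z^k)$, $F(X^k)$, and $f(x^{\tau_k})$ have a common finite limit $f^\infty$.

ii) Both $\nabla f(x^{\tau_k})$ and $\frac1m\sum_i\nabla f_i(x_i^k)$ tend to zero.

**Theorem IV.2.** Suppose that Assumption IV.2 holds.

i) The sequence $\{Z^k\}$ is bounded. Each accumulation point $Z^\infty=(x^\infty,X^\infty,\Pi^\infty)$ is stationary for (2), and $x^\infty$ is stationary for (1).

ii) If $x^\infty$ is isolated, or if Assumption IV.3 holds, then $Z^k\to Z^\infty$.

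In ii), it suffices that $x^\infty$ be isolated among the accumulation points of $\{x^t\}$. By i), this holds whenever it is an isolated stationary point.

**Corollary IV.1.** Suppose that Assumption IV.2 holds and $f$ is convex. Then $f^\infty=f^*$, and every accumulation point gives optimal solutions of (1) and (2). If $f$ is strongly convex, with minimizer $x^*$, then $Z^k\to\Lambda(x^*)$.

### B. Convergence rate

The first rate needs neither Assumption IV.2 nor Assumption IV.3.

**Theorem IV.3.** For every $k\ge1$,

$$\min_{j\in[k]}\|\nabla f(x^{\tau_j})\|^2\le\frac{65\,m\sigma k_0}{k}\,(\mathcal L_0-f^*).$$

The second rate depends on the KL exponent.

**Theorem IV.4.** Suppose that Assumptions IV.2 and IV.3 hold, the latter with $\varphi(z)=\frac{\sqrt c}{1-\theta}z^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.

i) The case $\theta=0$ cannot occur. In particular, the assertion of [1] for this case, that $f(x^{\tau_k})=f^\infty$ eventually, holds vacuously.

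ii) If $\theta\in(0,1/2]$, put $\rho:=24mc(2\sigma+1)^2/\sigma$. There are $k_2\in\mathcal K$ and $c_2>0$ such that

$$f(x^{\tau_k})-f^\infty\le c_2\Big(\frac{\rho}{\rho+1}\Big)^{(k-k_2)/k_0},\qquad k\in\mathcal K,\ k\ge k_2.$$

iii) If $\theta\in(1/2,1)$, there are $k_3\in\mathcal K$ and $c_3>0$ such that

$$f(x^{\tau_k})-f^\infty\le\Big(\frac{c_3k_0}{k-k_3}\Big)^{1/(2\theta-1)},\qquad k\in\mathcal K,\ k>k_3.$$

## V. Examples

This section serves only to justify Remark IV.1. We take $H_i=r_iI$ and empty selected sets. Alternatively, one may take $H_i=0$, $k_0\ge2$, and arbitrary selected sets, as [1, Remark IV.1] permits. In both cases, (7)–(9) give $b_t=0$ for $t\ge1$. The server therefore runs exact GD with step $1/\lambda$ from $x^1$ onward, and from $x^0$ onward if $Z^0=\Lambda(x^0)$.

**Example V.1 (An inconsistent start).** Let $m=n=1$, and take

$$f(x)=1+(x^2-1)e^{-x^2},\qquad Z^0=(0,0,2\sigma).$$

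Then $\mathcal L(Z^0)=0=f^*$, and the level set $\{f\le\mathcal L(Z^0)\}$ is $\{0\}$. However, $x^1=2$, and $f'(x)=2x(2-x^2)e^{-x^2}$ is negative on $[2,\infty)$. Hence $f'(x^1)\ne0$ and $x^t\to\infty$. Theorems IV.2 and IV.3 both fail if $\mathcal L_0$ is replaced by $\mathcal L(Z^0)$.

**Example V.2 (KL summands do not suffice).** Let $m=n=2$ and $\lambda=1$. Fix a smooth function $\chi$ that equals 1 for $\|x\|\le2$ and 0 for $\|x\|\ge3$. For a function $h$ chosen below, set

$$f=\chi h+\mu(1-\chi)\|x\|^2,\qquad f_{1,2}=f\pm2\mu\langle p,x\rangle.$$

We have $r\le1/6$ provided that $\mu>0$ is small and that $h$, $\nabla h$, and the Lipschitz constant of $\nabla h$ are small on $\|x\|\le3$. All three functions $f,f_1,f_2$ are coercive.

For large $\|p\|$, the only stationary point of $f_{1,2}$ is $\mp p$. Near this point, $f_{1,2}$ equals $\mu\|x\pm p\|^2$ plus a constant. So both summands are KL functions with $\theta=1/2$ and $c=1/\mu$. Start from $Z^0=\Lambda(x^0)$.

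a) Take $h=\mu\|x\|^4$ and $\|x^0\|=1$. Then $x^{t+1}=(1-4\mu\|x^t\|^2)x^t\to0$ and $f(x^{t+1})/f(x^t)\to1$, so no linear rate holds. Moreover, $\nabla_{x_1}F(X^k)\to\mu p\ne0$.

b) The iterates can also fail to converge. Spiralling examples are known for gradient flow [5] and for discrete methods [11]. We build one from the $C^{1,1}$ Whitney extension theorem, in the following form [12, Section 1]. Suppose that values $h_t$ and vectors $g_t$ at points $y_t\in\mathbb R^2$ satisfy, for all $t,u$,

$$\|g_u-g_t\|\le M\|y_u-y_t\|,\qquad |h_u-h_t-\langle g_t,y_u-y_t\rangle|\le M\|y_u-y_t\|^2.$$

Then some $h:\mathbb R^2\to\mathbb R$ has $h(y_t)=h_t$, $\nabla h(y_t)=g_t$, and a $CM$-Lipschitz gradient, where $C$ is an absolute constant.

For integers $t\ge T\ge3$, take

$$y_t=\Big(1+\frac1{\ln t}\Big)(\cos\ln t,\ \sin\ln t),\qquad g_t=y_t-y_{t+1},\qquad h_t=\sum_{j\ge t}\|g_j\|^2.$$

Differentiating the curve shows that $\|g_t\|$ and $h_t$ are $O(1/t)$, and that $\|g_{t+1}-g_t\|=O(1/t^2)$. For $t<u$ and $l\in\{t,u\}$, put

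$$E:=h_u-h_t-\langle g_l,y_u-y_t\rangle=\sum_{j=t}^{u-1}\langle g_l-g_j,g_j\rangle.$$

- If $u\le2t$, comparing angles gives $\|y_u-y_t\|\ge(u-t)/(4t)$. Here $\|g_u-g_t\|=O((u-t)/t^2)$ and $E=O((u-t)^2/t^3)$.
- If $u>2t$, comparing radii gives $\|y_u-y_t\|\ge\ln2/\ln^2(2t)$. Here $\|g_u-g_t\|$ and $E$ are $O(1/t)$.

The hypotheses therefore hold with $M=O(\ln^4T/T)$. Since also $h_T\to0$ and $g_T\to0$, the extension $h$ is as small as required when $T$ is large. With $x^0=y_T$ we get $x^t=y_{T+t}$, which accumulates at every point of the unit circle.

## VI. Conclusion

Once the multipliers are eliminated, FedGiA is GD with step $1/(m\sigma)$ and an error that each additional local iteration reduces by a factor of at least six. Its convergence theorems follow from this fact, without any need to prove that the augmented Lagrangian decreases.

## Appendix A. Some Basics

Each $g\in\{f,f_1,\dots,f_m\}$ has an $r$-Lipschitz gradient. Integrating along a segment gives

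$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\frac r2\|y-x\|^2\le\frac\lambda{12}\|y-x\|^2.\tag{13}$$

Taking $y=x-\nabla g(x)/r$ yields

$$\|\nabla g(x)\|^2\le2r\,\big(g(x)-\inf g\big).\tag{14}$$

**Definition A.1 (KL property [7]).** A function $\varphi:[0,\eta)\to[0,\infty)$ is *desingularizing* if it is continuous and concave, vanishes at 0, and is $C^1$ with $\varphi'>0$ on $(0,\eta)$. A $C^1$ function $g$ has the *KL property* at $\bar x$ if, for some $\eta>0$ and some such $\varphi$,

$$\varphi'\big(g(x)-g(\bar x)\big)\,\|\nabla g(x)\|\ge1\tag{15}$$

for all $x$ near $\bar x$ with $0<g(x)-g(\bar x)<\eta$. It is a *KL function* if this holds at every $\bar x$.

## Appendix B. Proofs of All Theorems

### A. Proof of Lemma IV.1

Average (10) over $i$ at $k=tk_0$ and use (5). This gives the first inequality in (11).

Now let $k\ge t_0k_0$. An unselected client has $e_i^{k+1}=0$. For a selected client, substitute (8) into the first equation of (9) and multiply by $(I-A_i)/\lambda$:

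$$(I+A_i)e_i^{k+1}=A_ie_i^k-\frac1\lambda(I-A_i)\big(\nabla f_i(x^{\tau_{k+1}})-\nabla f_i(x^{\tau_k})\big).$$

Since $0\preceq A_i\preceq I/6$ and $r\le\lambda/6$, every client satisfies

$$\|e_i^{k+1}\|\le\tfrac16\big(\|e_i^k\|+\|x^{\tau_{k+1}}-x^{\tau_k}\|\big).$$

The last norm equals $s_t$ for $k=tk_0$ and vanishes for $tk_0<k<(t+1)k_0$. Averaging over $i$ and iterating gives the second inequality in (11). ∎

### B. Proof of Lemma IV.2

Write $s=s_t$ and $b=b_t$. By (11), we have $\langle\nabla f(x^t),x^{t+1}-x^t\rangle\le\lambda(sb-s^2)$. Combining this with (13) and $b_{t+1}\le(s+b)/6$ gives

$$\frac{V_t-V_{t+1}}\lambda\ \ge\ \frac{11}{12}s^2-sb+\frac{b^2}3-\frac{(s+b)^2}{108}\ =\ \frac{5(s+b)^2+(17s-10b)^2}{324}\ \ge\ \frac{R_t^2}{65}.$$

It remains to show that $V_{t_0}\le\mathcal L_0$. Let $Z^k$ be consistent, and put

$$\omega_i^k:=f_i(x_i^k)-f_i(x^{\tau_k})-\langle\nabla f_i(x^{\tau_k}),d_i^k\rangle.$$

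By (13), $|\omega_i^k|\le\frac\lambda{12}\|d_i^k\|^2$. Substituting (8) into (3) gives

$$\mathcal L(Z^k)-f(x^{\tau_k})=\frac1m\sum_{i=1}^m\Big(\omega_i^k+\lambda\big\langle(\tfrac12I-A_i)d_i^k,d_i^k\big\rangle\Big).\tag{16}$$

For $a\in[0,1/6]$, we have

$$\tfrac5{12}-a-\tfrac13(1-a)^2=\tfrac13\big(\tfrac14-a-a^2\big)\ge0.$$

Applied to the eigenvalues of $A_i$, this shows that the $i$th summand in (16) is at least $\frac\lambda3\|e_i^k\|^2$. By Cauchy–Schwarz, the average of the summands is at least $\frac\lambda3\varepsilon_k^2$. Now take $k=t_0k_0$. ∎

### C. Proof of Theorem IV.1

By (12), $V_t$ decreases to a finite limit $f^\infty$, and $R_t\to0$. Hence $f(x^t)\to f^\infty$. Lemma IV.1 gives $\nabla f(x^t)\to0$ and $\varepsilon_k\to0$, so $d_i^k=(I-A_i)^{-1}e_i^k\to0$. Part ii) follows because each $\nabla f_i$ is Lipschitz.

By (16), $\mathcal L(Z^k)\to f^\infty$. Summing (14) over $g=f_1,\dots,f_m$ and using $f(x^t)\le\mathcal L_0$ shows that the gradients $\nabla f_i(x^t)$ are bounded. Therefore

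$$F(X^k)-f(x^{\tau_k})=\frac1m\sum_{i=1}^m\big(\omega_i^k+\langle\nabla f_i(x^{\tau_k}),d_i^k\rangle\big)\to0.\qquad∎$$

### D. Proof of Theorem IV.2

i) By (12), $x^t\in\mathcal S$ for $t\ge t_0$. By (8) and $d_i^k\to0$,

$$Z^k-\Lambda(x^{\tau_k})\to0.\tag{17}$$

Thus $\{Z^k\}$ is bounded, and each accumulation point has the form $\Lambda(x^\infty)$. Theorem IV.1 gives $\nabla f(x^\infty)=0$ and $f(x^\infty)=f^\infty$.

ii) By (17), it suffices to prove that $x^t\to x^\infty$.

*The isolated case.* Choose $\delta>0$ so that no other accumulation point lies within distance $2\delta$ of $x^\infty$. For large $t$, the iterates avoid the compact shell $\delta\le\|x-x^\infty\|\le2\delta$, and $s_t<\delta$. They enter the inner ball infinitely often and cannot cross the shell, so they eventually stay in that ball. There $x^\infty$ is their only accumulation point.

*The KL case.* Put $\Delta_t:=V_t-f^\infty$, which decreases to 0. If some $\Delta_t$ vanishes, then $x^t$ is eventually constant by (12). So assume that all $\Delta_t>0$. Let (15) hold for $f$ at $x^\infty$, on the open ball $B$ of radius $\delta$ about that point. Define the concave function

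$$\psi(z):=2\lambda\varphi(z/2)+2\sqrt{\lambda z},\qquad\text{so that}\qquad\psi'(z)=\lambda\varphi'(z/2)+\sqrt{\lambda/z}.$$

We claim that

$$\psi'(\Delta_t)R_t\ge1\qquad\text{whenever }x^t\in B\text{ and }\Delta_t<\eta.\tag{18}$$

Indeed, one of the two terms in $\Delta_t=(f(x^t)-f^\infty)+\frac\lambda3b_t^2$ is at least $\Delta_t/2$. If it is the first, then (15), the monotonicity of $\varphi'$, and $\|\nabla f(x^t)\|\le\lambda R_t$ give $\lambda\varphi'(\Delta_t/2)R_t\ge1$. If it is the second, then $\lambda R_t^2\ge\Delta_t$. This proves (18).

For such $t$, concavity, (12), and (18) give

$$\psi(\Delta_t)-\psi(\Delta_{t+1})\ge\psi'(\Delta_t)\frac\lambda{65}R_t^2\ge\frac\lambda{65}s_t.\tag{19}$$

Since $x^\infty$ is an accumulation point, we can choose $T\ge t_0$ with $\Delta_T<\eta$ and

$$\|x^T-x^\infty\|+\frac{65}\lambda\psi(\Delta_T)<\delta.$$

If $x^T,\dots,x^t\in B$, then summing (19) gives $\sum_{j=T}^ts_j\le\frac{65}\lambda\psi(\Delta_T)$, so $x^{t+1}\in B$. By induction this bound holds for all $t\ge T$. Thus $\sum_ts_t<\infty$, and $x^t\to x^\infty$. ∎

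### E. Proof of Corollary IV.1

Stationary points of a convex function are minimizers, so the first claims follow from Theorem IV.2 i) and $f(x^\infty)=f^\infty$. Under strong convexity, $\Lambda(x^*)$ is the only possible accumulation point of the bounded sequence $\{Z^k\}$. ∎

### F. Proof of Theorem IV.3

Lemmas IV.1 and IV.2 give

$$\sum_{t\ge1}\|\nabla f(x^t)\|^2\le\lambda^2\sum_{t\ge1}R_t^2\le65\lambda(\mathcal L_0-f^*).$$

As $j$ ranges over $[k]$, the index $\tau_j$ takes all the values $1,\dots,\tau_k$. Since $\tau_k\ge k/k_0$ and $\lambda=m\sigma$, the bound follows. ∎

### G. Proof of Theorem IV.4

i) The set of minimizers of $f$ is nonempty and compact by Assumption IV.2. Near any minimizer, $\sqrt c\,\|\nabla f\|<1$. If $\theta=0$, then (15) forces $f=f^*$ near that minimizer. The set of minimizers is then also open, which is impossible in $\mathbb R^n$.

For the other two parts, recall that $x^t\to x^\infty$ and $f(x^t)-f^\infty\le\Delta_t$. There is nothing to prove if $f(x^t)\le f^\infty$ for all large $t$. So assume that $f(x^t)>f^\infty$ infinitely often. Then all $\Delta_t>0$.

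ii) Since $2\theta\le1$, inequality (15) gives

$$f(x)-f^\infty\le c\|\nabla f(x)\|^2\qquad\text{for all }x\text{ near }x^\infty.\tag{20}$$

To obtain the stated value of $\rho$, we first bound $c$ from below. Take a large $t$ with $f(x^t)>f^\infty$, and put $y:=x^t+\nabla f(x^t)/r$, which is also near $x^\infty$. By (13) and (20),

$$\frac1{2r}\|\nabla f(x^t)\|^2<f(y)-f^\infty\le c\|\nabla f(y)\|^2\le4c\|\nabla f(x^t)\|^2.$$

Hence $c\lambda\ge6cr>3/4$, and so $65(c\lambda+\frac13)\le96c\lambda\le\rho$. For all large $t$, Lemma IV.1, (20), and (12) now give

$$\Delta_{t+1}\le\Delta_t\le\big(c\lambda+\tfrac13\big)\lambda R_t^2\le\rho(\Delta_t-\Delta_{t+1}).$$

Thus $\Delta_{t+1}\le\frac\rho{\rho+1}\Delta_t$ from some index $t_2$ onward. Take $k_2=t_2k_0$ and $c_2=\Delta_{t_2}$.

iii) Since $\theta>1/2$, we have $\psi'(z)\le Cz^{-\theta}$ on $(0,1]$, where $C:=2\lambda\sqrt c+\sqrt\lambda$. Put $a:=\lambda/(65C^2)$. By (18) and (12), there is an index $t_3$ such that $\Delta_t-\Delta_{t+1}\ge a\Delta_t^{2\theta}$ for all $t\ge t_3$. The convex function $z^{1-2\theta}$ lies above its tangent at $\Delta_t$, so

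$$\Delta_{t+1}^{1-2\theta}-\Delta_t^{1-2\theta}\ge(2\theta-1)\Delta_t^{-2\theta}(\Delta_t-\Delta_{t+1})\ge(2\theta-1)a.$$

Summing gives $\Delta_t^{1-2\theta}\ge(2\theta-1)a(t-t_3)$. Take $k_3=t_3k_0$ and $c_3=1/((2\theta-1)a)$. ∎
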